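# Explicit Non-Adaptive Group Testing at the Optimal Threshold with Polylogarithmic Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-adaptive group testing with $n$ items and $k=\Theta(n^\theta)$ defectives, for fixed $\theta\in(0,1)$. Without noise, the optimal number of tests is asymptotically $t^*=k\max\{\log(n/k),\log_2k\}/\log2$, and it is attained by a random design. For every $\epsilon>0$, we give an explicit deterministic design with at most $(1+\epsilon)t^*$ tests from which a uniformly random defective set is recovered with probability $1-n^{-\Omega(1)}$. The decoder is based on binary splitting. It reads the outcomes once, stores $O(\log^4n)$ bits, and runs in time $O(\min\{k^{1.56},k(n/k)^{0.39}\})$. Relabeling the items with a polylogarithmic random seed extends recovery to every fixed defective set, still with polylogarithmic storage. For memoryless noise of full support and sufficiently small $\theta$, an explicit variant attains the Shannon capacity bound with decoding time $n\,\mathrm{polylog}(n)$.

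## 1 Introduction

In group testing, a few defective items must be identified from pooled tests, each of which reports whether its pool contains a defective [1]. The number of non-adaptive tests required is known to first order [2]. If a constant factor more tests are allowed, the binary splitting algorithm of Price and Scarlett [3] and Cheraghchi and Nakos [4] decodes in $O(k\log n)$ time.

These results use random designs, which the decoder must store or regenerate. Price and Scarlett reduce this storage by hashing, and leave de-randomization for future work. Explicit designs with $O(k\log n)$ tests are known [5, 6, 7], but to our knowledge none has been shown to attain the optimal constant.

In this paper, we construct explicit designs that attain it at every polynomial sparsity level. They also admit decoding in sublinear time with polylogarithmic storage.

### 1.1 Problem Setup

The defective set $S\subset\{1,\dots,n\}$ has known size $k=\Theta(n^\theta)$, where $\theta\in(0,1)$ is fixed and $n\to\infty$. All tests are chosen in advance. Except in Section 4, a test is positive exactly when it contains a defective. The decoder must output $S$. We consider two guarantees:

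- **Uniform prior.** The design is deterministic, and $S$ is a uniformly random set of size $k$.
- **For-each.** The set $S$ is arbitrary, and the design depends on an independent random seed.

A design is *explicit* if a deterministic algorithm lists the tests containing a given item in $\mathrm{polylog}(n)$ time. *Storage* counts all working memory, including any seed and any outcomes retained. The outcomes arrive in one pass, the output is write-only, and there is no preprocessing.

Logarithms are natural unless a base is shown. Implied constants may depend on $\theta$, $\epsilon$, and other fixed parameters. We write
$$
L=\log\frac nk,\qquad K=\log_2k,\qquad d^*=\max\{L,K\},\qquad t^*=\frac{kd^*}{\log2}.
$$

### 1.2 Related Work

Coja-Oghlan, Gebhard, Hahn-Klimroth, and Loick [2] proved that $t^*$ is the threshold. For $k\sim n^\theta$, no design with $(1-\epsilon)t^*$ tests recovers a uniform $S$ with probability tending to one, whereas a random spatially coupled design with $(1+\epsilon)t^*$ tests does. Table 1 lists the closest results.

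| Reference | Number of tests | Decoding time | Construction |
|---|---|---|---|
| Inan et al. [6] | $O(k\log n)$ | $O(k^3\log n)$ | Explicit |
| Binary splitting [3, 4] | $O(k\log n)$ | $O(k\log n)$ | Randomized |
| Wang et al. [8] | $(1+\epsilon)\frac{k\log n}{(\log2)^2}$ | $O(k\log n)$ | Randomized |
| Wang et al. [8], $\theta<1/2$ | $(1+\epsilon)\frac{k\log(n/k)}{(\log2)^2}$ | $O(k^2\log n)$ | Randomized |
| Coja-Oghlan et al. [2] | $(1+\epsilon)t^*$ | $\mathrm{poly}(n)$ | Randomized |
| **This paper** | $(1+\epsilon)t^*$ | $O(\min\{k^{1.56},k(n/k)^{0.39}\})$ | Explicit |

*Table 1: Exact recovery from noiseless tests under the uniform prior, with $k=\Theta(n^\theta)$.*

- **Explicit designs.** Kautz and Singleton [9] built designs from Reed–Solomon codes. Mazumdar [5] and Inan et al. [6] showed that code-based designs are order-optimal in our regime. Tran and Scarlett [7] recently improved the constant for the Kautz–Singleton design under the COMP decoder and obtained the same constant for the DD decoder. They ask how many tests that design needs under optimal decoding. We reach $t^*$ by changing both the design and the decoder.
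- **Storage.** The hashed algorithm of [3] stores $O(k\log n+\log k\cdot\log^2n)$ bits. Our decoder is slower, but its storage is polylogarithmic.
- **Noise.** Sharp thresholds for standard random designs appear in [10, 11], and fast randomized schemes in [12, 13].

### 1.3 Summary of Results

**Main Result 1** *(Explicit Optimal Design, Informal).* For every fixed $\theta\in(0,1)$ and $\epsilon>0$, an explicit design with $(1+\epsilon)t^*$ noiseless tests succeeds under the uniform prior, with sublinear decoding time and $O(\log^4n)$ bits of storage.

**Main Result 2** *(For-Each Recovery, Informal).* After a random relabeling with an $O(\log^7n)$-bit seed, the same bounds on tests and time hold under the for-each guarantee.

**Main Result 3** *(Noisy Tests, Informal).* For every fixed memoryless channel of full support and positive capacity, and all sufficiently small $\theta$, an explicit design attains the capacity bound under the uniform prior.

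The formal statements are Theorems 1, 2, and 3.

We divide the items into buckets with about $\log^3n$ defectives each. Within a bucket, the nodes of a splitting tree are assigned to tests by evaluating polynomials. The outcomes seen by any constant number of nodes then obey the same large-deviation bounds as independent outcomes.

The main obstacle is error propagation, since reaching $t^*$ involves using earlier decisions to interpret later tests. We show that, with high probability, only a *constant* number of items in each bucket behave atypically. Two distinct nodes share $o(\log n)$ of their $\Theta(\log n)$ tests, so these items cannot cause further errors. Thus the distance of the Reed–Solomon code does the work for which a random design would use expansion.

## 2 Explicit Splitting Algorithm

### 2.1 Description of the Algorithm

**Parameters.** Define
$$
g(y)=2^{y-1}\log\frac1{1-2^{-y}},\qquad
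G(y)=\int_0^yg=\frac{u\log u-(u-1)\log(u-1)}{2\log2}\bigg|_{u=2^y}.
$$
The function $g$ is decreasing, since $-\log(1-z)/z$ is increasing. We have $g(1)=\log2$, $G(1)=1$, and $G(1/2)=0.6169\ldots$

Assume $\epsilon<1$, and choose constants in the following order:

1. Let $\delta=\epsilon/3$, and let $\beta>0$ be sufficiently small in terms of $\theta$ and $\epsilon$.
2. Let $W$ be an even integer with $G(1/W)\le\beta/2$, and let $T=\lceil W/\delta\rceil$.
3. For $s=1,\dots,W$, put $a_s=2^{s/W-1}$ and $\lambda_s=-\log(1-2^{-s/W})$.
4. Let $\eta\in(0,1/8)$ satisfy $3\eta\lambda_1\le\beta/2$ and $H(2\eta)\le\beta$, where $H$ is the binary entropy in nats.

Let $q$ be the smallest prime that is at least $\log^3n$, and set
$$
h=\Big\lceil\frac{(1+\delta)d^*}W\Big\rceil,\qquad d=Wh,\qquad
N=q\Big\lceil\frac{n\log2}{kW}\Big\rceil,\qquad D=\lceil\log_qN\rceil.
$$
Then $d=(1+\delta+o(1))d^*$, $\log N=L+o(\log n)$, and $D=\Theta(\log n/\log\log n)=o(h)$.

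The evidence available at level $s$ of the tree will be $J_s=(a_s-3\eta)\lambda_sh$. Write $J(j,s)=\sum_{j<i\le s}J_i$, and define
$$
y_0=1-\frac K{2d^*},\qquad s_0=\lfloor Wy_0\rfloor,\qquad
\sigma=\max\{0,\log N-J(0,s_0)\},
$$
$$
D_s=\min\Big\{D,\Big\lceil\frac{\sigma+J(0,s)}{\log q}\Big\rceil\Big\}.
$$
Note that $W/2\le s_0<W$ and $D_1=\Theta(D)$.

**Test design.** Cover the items by $\lceil n/(TN)\rceil$ *buckets* of $TN$ consecutive items. The buckets are disjoint, except that the last may overlap its predecessor. Each has its own tests.

Within a bucket, label the items by pairs $(\tau,z)$. Here $\tau\in\{1,\dots,T\}$ is the *type*, and $z\in\{0,\dots,N-1\}$ has base-$q$ digits $z_0,z_1,\dots$, starting from the least significant.

The tests form $T+W-1$ *blocks* of $h$ rows. Each row has $q$ tests, indexed by $\mathbb F_q$. Assign distinct points of $\mathbb F_q$ to all rows of the bucket, in order. For each $s=1,\dots,W$, the item $(\tau,z)$ joins one test in every row of block $\tau+s-1$. That test is the value, at the row's point, of
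$$
\tau X^D+\sum_{i<D_s}z_iX^i. \tag{1}
$$
We say that type $\tau$ is *present* in blocks $\tau,\dots,\tau+W-1$.

A *node* at level $s$ consists of the items with a given type and a given value of $z\bmod q^{D_s}$. They share the polynomial (1), and hence $h$ tests, which we call the tests of the node. The nodes of each type form a tree under refinement. Nodes at different levels count as distinct even if they contain the same items. A node is *defective* if it contains a defective item.

**Decoder.** Each bucket is decoded separately. The last bucket does not output items that belong to its predecessor.

1. *Splitting.* Start with $A=\emptyset$. For $\tau=1,\dots,T$, search the tree of type $\tau$ depth-first, inspecting all level-1 nodes and the children of accepted nodes. A level-$s$ node is *accepted* if all its tests are positive and at least $(a_s-2\eta)h$ of them contain no item of $A$ of type less than $\tau$. When a level-$W$ node is accepted, add its item to $A$.
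2. *Certification.* A node $v$ is *certified* if at least $\eta h$ of its tests are positive and contain no item of $A\setminus v$. Check all nodes that meet $A$. Any other certified node has more than $D$ *unexplained* tests, meaning positive tests that contain no item of $A$. Find these nodes by interpolating through each set of $D+1$ unexplained tests in distinct rows of one block, and checking the result.
3. *Completion.* Call an item *consistent* if it lies in no negative test. For each certified node with no certified proper descendant, enumerate its items and output the consistent ones.

**Comparisons with existing methods.** Testing the nodes of a tree non-adaptively is due to [3, 4], and polynomial placements are due to [9]. The overlapping blocks, and the use of tests left unexplained by earlier decisions, come from the spatial coupling algorithm of [2]. Steps 2 and 3 apply the reasoning of the DD decoder [14] to nodes. Our contribution is a deterministic combination of these ideas in which errors provably do not spread.

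### 2.2 Algorithmic Guarantees

**Theorem 1** *(Explicit Optimal Design).* Fix $\theta,\epsilon\in(0,1)$ and let $k=\Theta(n^\theta)$. For sufficiently small $\beta$ and large $n$, the design above is explicit and has at most $(1+\epsilon)t^*$ tests. If the tests are noiseless and $S$ is a uniformly random set of size $k$, then with probability $1-n^{-\Omega(1)}$:

- The decoder outputs $S$.
- It runs in time $O(\min\{k^{1.56},k(n/k)^{0.39}\})$, and in time $O(k^{1+\epsilon})$ if $\theta\ge0.53$.
- It reads the outcomes in one pass and stores $O(\log^4n)$ bits.

### 2.3 Analysis

Until Section 2.3.5, we consider one bucket whose items are defective independently with probability $p=k/n$. We write $S$ for the defectives in that bucket. Observe that $pN/q\to(\log2)/W$, so $\mathbb E|S|=\Theta(q)$.

**Lemma 1** *(Intersections).*

(a) Two distinct nodes share at most $D$ tests. Hence an item outside a node lies in at most $D$ of that node's tests.

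(b) For $j\le D_1$, any $j$ distinct tests have at most $\lceil N/q^j\rceil$ items of a given type in common. A single test contains exactly $N/q$ items of each type present in its block.

*Proof.* Distinct nodes using the same block have distinct polynomials of degree $D$, which gives (a).

For (b), we may assume that the tests lie in distinct rows, in blocks where the type is present. Fix the digits $z_j,z_{j+1},\dots$, for which there are $\lceil N/q^j\rceil$ choices. The tests then impose an invertible Vandermonde system on $z_0,\dots,z_{j-1}$. For $j=1$ the count is exact, because $q$ divides $N$. ∎

**Lemma 2** *(Shape of the Trees).*

(a) We have $J_s=\Theta(\log n)$, $J_s\le\beta d$, and $J(0,s)\ge d(G(s/W)-\beta)\ge sh\log2-\beta d$.

(b) We have $2(W-s_0)h\ge(1+\delta)K$, and $J(j,s_0)\le2(s_0-j)h\log2$ for $j\le s_0$.

(c) Nodes at levels $s\ge s_0$ are singletons. A node at level $j\le s_0$ has at most $2e^{J(j,s_0)}$ items. If it is not a singleton, it also has at most $2Ne^{-J(0,j)}$ items.

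(d) Each type has at most $qe^{\sigma+J(0,s)}$ nodes at level $s$. A level-$j$ node has at most $qe^{J(j,s)}$ descendants at level $s$.

*Proof.* Since $a_s\lambda_s=g(s/W)$ and $g$ decreases, we have
$$
G(s/W)-G(1/W)\le\frac1W\sum_{i\le s}g(i/W),\qquad J(j,s)\le d\int_{j/W}^{s/W}g.
$$
Part (a) follows from the choices of $W$ and $\eta$, and from $g\ge\log2$ on $(0,1]$.

The first claim in (b) follows from $s_0\le Wy_0$. For the second, $s_0\ge W/2$ implies that the average of $g$ on $[j/W,s_0/W]$ is at most its average on $[0,1/2]$. The latter is $2G(1/2)<2\log2$.

For (c), note that $\sigma+J(0,s_0)\ge\log N$, so $D_{s_0}=D$. If $D_j<D$, then $q^{D_j}<N$, and a level-$j$ node has at most $2Nq^{-D_j}\le2Ne^{-\sigma-J(0,j)}$ items. This gives both size bounds.

The counts in (d) are at most $q^{D_s}$ and $q^{D_s-D_j}$, respectively. ∎

#### 2.3.1 Comparison with independent tests

The *view* of a node $v$ at one of its tests is the set of types of the defectives that lie in the test but outside $v$. In the *ideal model*, all views are independent, and each type present in the block enters each view independently with probability $1-2^{-1/W}$.

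**Lemma 3** *(Near-Independence).* Fix a constant $C$, and let $\mathcal V$ be a set of at most $C$ nodes. Condition on any value of $S\cap\bigcup\mathcal V$ of size at most $C$. Then every event determined by the views of the nodes in $\mathcal V$ has probability at most $n^{o(1)}$ times its ideal probability. The $o(1)$ term is uniform in $\mathcal V$, the conditioning, and the event.

The proof is given in Appendix A.

Let $\mathcal R$ be the event that $|S|\le2pTN$ and every node has at most $C_0$ defectives. By Lemma 2(c), a non-singleton node has $n^{-\Omega(1)}$ defectives on average. The union bound and the Chernoff bound therefore give $\mathbb P[\mathcal R^c]\le n^{-2}$ for a large constant $C_0$. Lemma 3 applies whenever we bound the probability of an event intersected with $\mathcal R$.

For a level-$s$ node $v$ of type $\tau$, let $U(v)$ count its tests that contain no defective of type less than $\tau$. We call $v$:

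- *crowded* if $U(v)<(a_s-\eta)h$;
- *plausible* if all its tests are positive and $U(v)\ge(a_s-3\eta)h$;
- *hidden* if fewer than $2\eta h$ of its views are empty, and *visible* otherwise.

**Lemma 4** *(Probabilities for One Node).* In the ideal model, a level-$s$ node is crowded with probability at most $e^{-2\eta^2h}$, and hidden with probability at most $2^{-h}e^{\beta h}$. If it is non-defective, it is plausible with probability at most $e^{-J_s}$.

*Proof.* The node's block has at most $W-s$ types less than $\tau$, and at most $s$ other types. A view thus contains no earlier type with probability at least $a_s$, and Hoeffding's inequality gives the first bound. A view is empty with probability at least $1/2$, and the binomial tail bound $2^{-h}e^{H(2\eta)h}$ gives the second.

For the third, give a view weight $0$ if it is empty, $1$ if it contains an earlier type, and $e^{\lambda_s}$ otherwise. Its mean weight is at most one, since $(1-2^{-s/W})e^{\lambda_s}=1$. For a plausible non-defective node, the product of the weights is at least $e^{J_s}$. Now apply Markov's inequality. ∎

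#### 2.3.2 Bounding the errors of the splitting step

Call a defective item *weak* if one of its nodes is crowded. Call a non-defective item an *impostor* if all its nodes are plausible. Neither notion refers to the decoder.

**Lemma 5** *(Constantly Many Errors).* There is a constant $C_1$ such that, with probability $1-O(n^{-2})$, Step 1 accepts only plausible nodes and ends with $|A\triangle S|\le C_1$.

*Proof.* Let $r$ be a large constant.

*Weak items.* On $\mathcal R$, any $C_0r$ weak items include $r$ that lie in distinct level-1 nodes. By Lemmas 3 and 4, the probability of this is at most
$$
n^{o(1)}\big(pTN\cdot We^{-2\eta^2h}\big)^r\le n^{-2}.
$$

*Impostors.* Fix distinct items $x_1,\dots,x_r$, and let $\mathcal V$ consist of all their nodes. The probability that $\mathcal R$ holds and all of them are impostors is at most
$$
n^{o(1)}\,\mathbb E\Big[\mathbf 1\{x_1,\dots,x_r\notin S\}\prod_{v\in\mathcal V\text{ non-defective}}e^{-J_{\mathrm{level}(v)}}\Big]. \tag{2}
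$$
For fixed $S$, we sum the bracketed quantity over the items one at a time. Let $j$ be the deepest level at which the node of $x_i$ contains a defective or an earlier item of the tuple, with $j=0$ if there is none. Then $j<s_0$, and $x_i$ contributes the new factor $e^{-J(j,W)}$.

There are at most $TN$ choices of $x_i$ with $j=0$, and at most $2(|S|+r)e^{J(j,s_0)}$ for each $j\ge1$. Hence the sum of (2) over all tuples is at most
$$
n^{o(1)}\,\mathbb E\Big[\Big(TNe^{-J(0,W)}+2W(|S|+r)e^{-J(s_0,W)}\Big)^r\Big].
$$
Here $J(0,W)\ge(1-\beta)(1+\delta)L$ and $J(s_0,W)=\Theta(\log n)$, while every fixed moment of $|S|$ is $n^{o(1)}$. For small $\beta$, the bound is therefore $n^{-cr+o(1)}$ with $c>0$ independent of $r$. This is at most $n^{-2}$ for large $r$.

*No propagation.* Suppose that there are at most $C_1=(C_0+1)r$ weak items and impostors in total. We show by induction on $\tau$ that only these items can be misclassified.

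By Lemma 1(a), errors among earlier types change the count used in Step 1 by at most $C_1D\le\eta h$ from $U(v)$. Thus every accepted node of type $\tau$ is plausible, so every non-defective item added to $A$ is an impostor. Likewise, all nodes of a defective that is not weak are accepted. ∎

#### 2.3.3 Analysis of the final steps

**Lemma 6** *(Certification).* If $|A\triangle S|\le C_1$, then every certified node is defective, and every visible defective node is certified.

*Proof.* If $v$ is non-defective, each test counting towards its certification contains an item of $S\setminus A$. There are at most $C_1D<\eta h$ such tests.

If $v$ is defective and visible, it has at least $2\eta h$ positive tests containing no item of $S\setminus v$. At most $C_1D$ of them contain an item of $A\setminus v$. ∎

**Lemma 7** *(Isolation).* With probability at least $1-k^{-1-\delta/2+o(1)}$, every defective $x$ has a visible node, and its deepest visible node contains no consistent item other than $x$. Moreover, the level $j$ of that node satisfies $(W-j)h<(1+\delta)K$.

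*Proof.* Recall that $Wh\ge(1+\delta)K$. If the statement fails for a defective $x$, one of the following occurs.

1. The last $m$ nodes of $x$ are hidden, for some $m$ with $mh\ge(1+\delta)K$.
2. For some $1\le j<s_0$, the nodes of $x$ at levels greater than $j$ are hidden, and its level-$j$ node contains another defective.
3. For some $1\le j<s_0$, an item $x'$ shares exactly its first $j$ nodes with $x$, and the remaining $2(W-j)$ nodes of $x$ and $x'$ are hidden.

To see this, suppose that case 1 fails and the deepest visible node of $x$ contains another consistent item $x'$. Let $j$ be the last level that $x$ and $x'$ share. The later nodes of $x$ are hidden. Unless case 2 holds, the later nodes of $x'$ are non-defective. All their tests are positive, so they too are hidden.

We now bound the probability that $x\in S$, that $\mathcal R$ holds, and that a given case occurs. By Lemmas 2, 3, and 4, these probabilities are at most $pn^{o(1)}$ times, respectively,
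$$
2^{-mh}e^{\beta d},
$$
$$
e^{-J(0,j)}2^{-(W-j)h}e^{\beta d}\le2^{-d}e^{2\beta d},
$$
$$
e^{J(j,s_0)}2^{-2(W-j)h}e^{2\beta d}\le2^{-2(W-s_0)h}e^{2\beta d}.
$$
Each expression is at most $k^{-1-\delta}e^{2\beta d}$, and hence at most $k^{-1-\delta/2}$ for small $\beta$. Sum over the items, using $pTN=n^{o(1)}$, and add $\mathbb P[\mathcal R^c]$. ∎

Let $\mathcal G$ be the intersection of $\mathcal R$ with the events in Lemmas 5 and 7. We claim that the decoder is correct on $\mathcal G$.

Take a defective $x$, and let $v$ be its deepest certified node. By Lemma 6, $v$ exists and lies within the deepest visible node of $x$. Thus $x$ is the only consistent item of $v$, and in particular its only defective. A certified proper descendant of $v$ would have to contain $x$, so there is none. Step 3 therefore outputs exactly $x$ from $v$. Conversely, every node processed in Step 3 contains a defective, and is that defective's deepest certified node.

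#### 2.3.4 Bounding the work in a bucket

**Lemma 8** *(Expected Work).* The time $Z$ spent on a bucket satisfies $\mathbb E[Z\mathbf 1_{\mathcal G}]\le e^{\sigma+\beta d}n^{o(1)}$.

*Proof.* On $\mathcal G$, checking a node or an item takes polylogarithmic time.

*Step 1.* For a level-$s$ node, let $j<s$ be the level of its deepest defective proper ancestor, with $j=0$ if there is none. The node is inspected only if its ancestors at levels $j+1,\dots,s-1$ are plausible. Given the defectives in its ancestors, this has probability at most $e^{-J(j,s-1)}n^{o(1)}$.

By Lemma 2(d), the number of such nodes is at most $Tqe^{\sigma+J(0,s)}$ for $j=0$, and at most $|S|qe^{J(j,s)}$ for $j\ge1$. Summing over $j$ and $s$, and using $J_s\le\beta d$, gives the required bound.

*Step 2.* Every unexplained test contains an item of $S\setminus A$, so there are at most $C_1d$ of them. The number of interpolations is at most $\binom{C_1d}{D+1}=n^{o(1)}$, since $D=o(d)$.

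*Step 3.* Charge each defective the size of its deepest visible node, say at level $j$. This size is one if $j\ge s_0$. Otherwise, Lemmas 2(b) and 7 give $W-j<2(W-s_0)$, so the size is at most
$$
2\cdot2^{2(s_0-j)h}\le2\cdot2^{(W-j)h}.
$$
The probability that $\mathcal R$ holds and a given item is defective with its last $W-j$ nodes hidden is at most $p\,2^{-(W-j)h}e^{\beta d}n^{o(1)}$. The expected total charge is thus at most $e^{\beta d}n^{o(1)}$. ∎

#### 2.3.5 Number of tests, error probability, decoding time, and storage

We return to the uniform prior, with $S$ again denoting the whole defective set. This prior is the independent model conditioned on $|S|=k$. The conditioning multiplies the probability of a bucket configuration with $a$ defectives by
$$
\frac{\mathbb P[\mathrm{Bin}(n-TN,p)=k-a]}{\mathbb P[\mathrm{Bin}(n,p)=k]}=O(1).
$$
Indeed, $TN=o(n)$, so the numerator is $O(k^{-1/2})$, while the denominator is $\Omega(k^{-1/2})$. Our bounds on $\mathbb P[\mathcal G^c]$ and $\mathbb E[Z\mathbf 1_{\mathcal G}]$ therefore carry over. Theorem 1 now follows.

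- *Number of tests.* The total is
$$
\Big\lceil\frac n{TN}\Big\rceil(T+W-1)hq\le\big((1+\delta)^2+o(1)\big)t^*\le(1+\epsilon)t^*.
$$
The tests of an item are found by $O(\log n)$ evaluations of (1), so the design is explicit.

- *Error probability.* There are at most $k$ buckets. Hence $\mathcal G$ holds in all of them with probability at least $1-k^{-\delta/2+o(1)}$.

- *Decoding time.* By Lemma 8 and Markov's inequality, the time is at most $ke^{\sigma+2\beta d}$ with probability $1-n^{-\Omega(1)}$. Since $G(y_0)-G(s_0/W)\le G(1/W)$, Lemma 2(a) gives
$$
\sigma\le\sigma^*+2\beta d+o(\log n),\qquad \sigma^*=\max\{0,L-d^*G(y_0)\}.
$$
Using $y_0\ge1/2$ and the monotonicity of $g$, we obtain
$$
\sigma^*\le d^*\int_{y_0}^1g\le K\big(1-G(1/2)\big)<0.553\log k,
$$
$$
\sigma^*\le L\big(1-G(1/2)\big)<0.384L.
$$
If $\theta\ge0.53$, then $L\le KG(1/2)$ for large $n$, and so $\sigma^*=0$. Taking $\beta$ small gives all three time bounds.

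- *Storage.* The outcomes are read one bucket at a time, which takes $O(hq)=O(\log^4n)$ bits. On $\mathcal G$, the set $A$ and the list of certified nodes have $O(q)$ entries of $O(\log n)$ bits each. The search stack and the interpolations need no more. ∎

## 3 Arbitrary Defective Sets via a Short Seed

### 3.1 Statement of Result

A uniformly random relabeling converts any fixed defective set into a uniform one, but takes $\Theta(n\log n)$ bits to store. Since each bucket is decoded separately, a much shorter seed suffices.

**Theorem 2** *(For-Each Recovery).* Fix $\theta,\epsilon\in(0,1)$ and let $k=\Theta(n^\theta)$. There is a design with at most $(1+\epsilon)t^*$ noiseless tests that is explicit given a random seed of $O(\log^7n)$ bits, and has the following property. For every fixed $S$ of size $k$, with probability $1-n^{-\Omega(1)}$, the decoder outputs $S$ within the time bounds of Theorem 1, in one pass, using $O(\log^7n)$ bits of storage.

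### 3.2 Analysis

Pad $n$ to a power of four, which changes $t^*$ by a factor $1+o(1)$. Put $B=kTN/n=\Theta(\log^3n)$ and $r=\lceil20B\rceil$.

We use the following result of Luby and Rackoff [15]. On any $r$ fixed distinct inputs, a three-round Feistel permutation of $n$ points with independent random round functions has outputs within total variation distance $O(r^2/\sqrt n)$ of those of a uniform permutation. Each round function is evaluated at most $r$ times, so it may be replaced by a random polynomial of degree less than $r$ over $\mathbb F_{\sqrt n}$.

Composition reduces this distance, as in [16]. Let $M$ be the transition matrix of the Feistel permutation on $r$-tuples of distinct points, and let $M_0$ be that of a uniform permutation. Since $M$ is doubly stochastic, $M^j-M_0=(M-M_0)^j$. A composition $\psi$ of $10r$ independent copies is thus within distance $n^{-4r}$ of uniform on every such tuple. Its seed has $O(r^2\log n)$ bits, and both $\psi$ and $\psi^{-1}$ take polylogarithmic time to evaluate.

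Give item $x$ the label $\psi^{-1}(x)$, and use the design of Section 2. The decoder applies $\psi$ to each label that it outputs.

**Lemma 9** *(One Bucket Is Fooled).* Let $X$ be the set of defective labels in a fixed bucket. For any function $\varphi$ with values in $[0,1]$, the expectation $\mathbb E\varphi(X)$ differs by $O(2^{-r})$ from its value under the uniform prior.

*Proof.* Möbius inversion gives $\varphi(X)=\sum_{Y\subseteq X}c_Y$ with $|c_Y|\le2^{|Y|}$. Let $\varphi_r$ retain the terms with $|Y|<r$. For $x\ge r\ge j$ we have $\binom xj\le\binom xr\binom rj$, and hence
$$
|\varphi(X)-\varphi_r(X)|\le3^r\binom{|X|}r.
$$
For $|Y|\le r$, the probability that $Y\subseteq X$ differs by at most $n^{-4r}$ between the two models. Under the uniform prior, $\mathbb E\binom{|X|}r\le B^r/r!$. The expectations of $\varphi$ therefore differ by at most
$$
O\big((3n)^rn^{-4r}+(3eB/r)^r\big)=O(2^{-r}).\qquad∎
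$$

The error $2^{-r}$ is smaller than every fixed power of $1/n$. Apply Lemma 9 to $\mathbf 1_{\mathcal G^c}$ and to $Z\mathbf 1_{\mathcal G}/n^2$, noting that $Z\le n^{1+o(1)}$ on $\mathcal G$. The argument of Section 2.3.5 then proves Theorem 2. ∎

## 4 Explicit Designs for Noisy Tests

### 4.1 Statement of Result

Suppose that each outcome is drawn independently, from $P_1$ if the test contains a defective and from $P_0$ otherwise. Here $P_0\ne P_1$ are fixed, known distributions of full support on a finite alphabet. Define
$$
Q_\nu=e^{-\nu}P_0+(1-e^{-\nu})P_1,\qquad
I(\nu)=e^{-\nu}\mathrm{KL}(P_0\|Q_\nu)+(1-e^{-\nu})\mathrm{KL}(P_1\|Q_\nu),
$$
$$
E(\nu,\alpha)=-\log\Big(1-e^{-\nu}+e^{-\nu}\sum_yP_1(y)^{1-\alpha}P_0(y)^\alpha\Big).
$$
The channel capacity is $\mathsf C=\max_\nu I(\nu)$. By Fano's inequality, vanishing error probability requires $(1-o(1))kL/\mathsf C$ tests; see also [17].

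**Theorem 3** *(Noisy Tests).* Fix such a channel, $\nu>0$, and $\theta,\epsilon,\alpha\in(0,1)$. For $k=\Theta(n^\theta)$, there is an explicit design with at most
$$
(1+\epsilon)k\max\Big\{\frac L{I(\nu)},\ \frac{\log k+\alpha L}{\nu E(\nu,\alpha)}\Big\} \tag{3}
$$
tests from which a uniform $S$ is recovered with probability $1-n^{-\Omega(1)}$. The decoder takes time $n\,\mathrm{polylog}(n)$ and stores $O(\log^4n)$ bits. For every $\theta$ below a positive constant depending on the channel, suitable $\nu$ and $\alpha$ make (3) equal to $(1+\epsilon)kL/\mathsf C$.

### 4.2 Analysis

Use the design of Section 2 with three changes. Replace $\log2$ by $\nu$ in $N$, let $d^*$ be $\nu$ times the maximum in (3), and set every $D_s=D$. The number of tests is then bounded by (3), and all nodes are singletons.

Lemma 3 holds with the same proof and inclusion probability $1-e^{-\nu/W}$. It extends to the joint law of views and outcomes. Indeed, the noise is independent across distinct tests, and by full support the $o(h)$ tests shared between nodes cost a factor $n^{o(1)}$.

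**First estimate.** Process the types in order. For a test of an item of type $\tau$, let $u$ be $\nu/W$ times the number of types at least $\tau$ present in its block. Score the item by summing $\log(P_1(Y)/Q_u(Y))$ over its tests that contain no item of $A$ of an earlier type, where $Y$ is the outcome. Add it to $A$ if the score is at least $(1+\delta/2)L$.

Define the *true score* by using $S$ in place of $A$. In the ideal model, the exponential of a non-defective item's true score has mean one. A defective item's true score has mean at least
$$
h\sum_{s=1}^We^{-\nu(1-s/W)}\mathrm{KL}(P_1\|Q_{\nu s/W}), \tag{4}
$$
since $\mathrm{KL}(P_1\|Q_u)$ decreases in $u$. Differentiation gives $(e^uI(u))'=e^u\mathrm{KL}(P_1\|Q_u)$, so
$$
I(\nu)=\int_0^\nu e^{u-\nu}\mathrm{KL}(P_1\|Q_u)\,du. \tag{5}
$$
For large $W$, it follows that (4) is at least $(1+3\delta/4)L$.

Call a defective weak if its true score is below $(1+0.6\delta)L$. Call a non-defective an impostor if its true score is at least $(1+0.4\delta)L$. Their ideal probabilities are $n^{-\Omega(1)}$ by Hoeffding's inequality, and at most $e^{-(1+0.4\delta)L}$ by Markov's inequality.

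Lemma 3 and a union bound over tuples of a large constant size show that a bucket has $O(1)$ such items, except with probability $O(n^{-2})$. Constantly many errors change any score by $O(D)=o(L)$. The induction in Lemma 5 therefore gives $|A\triangle S|=O(1)$ within the bucket.

**Correction.** For each item $x$, sum $\log(P_1(Y)/P_0(Y))$ over its tests containing no item of $A\setminus\{x\}$. Output $x$ if this sum is at least $L$.

The sum is within $o(\log n)$ of the value $\Lambda$ obtained by using $S$ in place of $A$. In the ideal model,
$$
\mathbb E[e^{-\alpha\Lambda}\mid x\in S]=\mathbb E[e^{(1-\alpha)\Lambda}\mid x\notin S]\le e^{-dE(\nu,\alpha)}.
$$
By Markov's inequality and Lemma 3, the probability of an error at this stage in any bucket is at most
$$
n^{o(1)}\big(ke^{\alpha L}+ne^{-(1-\alpha)L}\big)e^{-dE(\nu,\alpha)}=n^{-\Omega(1)}.
$$
The passage to the uniform prior and the storage bound are as in Section 2.3.5. Each item of a bucket is scored twice, which gives the time bound.

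**Attaining capacity.** Choose $\nu$ with $I(\nu)=\mathsf C$. Strict convexity gives $\mathrm{KL}(P_1\|Q_u)<e^{-u}\mathrm{KL}(P_1\|P_0)$ for $u>0$. Hence (5) implies
$$
\mathsf C<\nu e^{-\nu}\mathrm{KL}(P_1\|P_0)=\lim_{\alpha\to0}\frac{\nu E(\nu,\alpha)}\alpha.
$$
Fix $\alpha$ with $\nu E(\nu,\alpha)>\alpha\mathsf C$. The first term of (3) is then the larger whenever $\theta/(1-\theta)<\nu E(\nu,\alpha)/\mathsf C-\alpha$. ∎

## 5 Conclusion

For $k=\Theta(n^\theta)$ uniformly random defectives, an explicit design attains the optimal number of noiseless non-adaptive tests, with sublinear decoding time and polylogarithmic storage. The result is asymptotic, and we have not tried to make its constants practical.

Two questions remain for this approach. The first is whether the decoding time can be reduced to the $O(k\log n)$ of [3, 4] while keeping the other guarantees. The second is whether the for-each guarantee at the threshold can be obtained from $O(1)$-wise independence, in place of the $O(\log^3n)$-wise independence used in Theorem 2.

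## Appendix A: Proof of Lemma 3 (Near-Independence)

Let $\mathcal T$ be the set of tests of the nodes in $\mathcal V$, so that $|\mathcal T|\le Ch$. Call an item *external* if it lies in none of these nodes. The conditioning does not affect external items. Let $m(x)$ be the number of tests in $\mathcal T$ that contain an external item $x$. By Lemma 1(a), $m(x)\le CD$.

**Items in several tests.** Let $R$ be the sum of $m(x)$ over external defectives with $m(x)\ge2$. For $2\le j<D_1$, Lemma 1(b) shows that at most $2TN(|\mathcal T|/q)^j$ external items have $m(x)\ge j$. Since $pTN=O(q)$, for every fixed $\xi>0$ we obtain
$$
\log\mathbb Ee^{\xi R}\le p\sum_{x:\,m(x)\ge2}e^{\xi m(x)}
\le O(q)\Bigg(\sum_{j\ge2}\Big(\frac{e^\xi|\mathcal T|}q\Big)^j+e^{\xi CD}\Big(\frac{|\mathcal T|}q\Big)^{D_1-1}\Bigg).
$$
The first term contributes $O(\log^2n/q)=o(1)$. The second also contributes $o(1)$, because $D_1=\Theta(D)\to\infty$ and $|\mathcal T|/q=O(\log^{-2}n)$. As $\xi$ is arbitrary, $\mathbb P[R>\zeta h]$ is smaller than every fixed power of $1/n$, for each fixed $\zeta>0$.

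**Items in one test.** For each test in $\mathcal T$ and each type present in its block, consider the external items of that type that lie in this test and no other test of $\mathcal T$. These sets are pairwise disjoint. By Lemma 1(b), each has size at most $N/q$ and at least
$$
N/q-|\mathcal T|\lceil N/q^2\rceil-C\lceil N/q^{D_1}\rceil=(1-o(1))N/q.
$$
They therefore contain defectives independently, each with probability $1-2^{-1/W}+o(1)$.

Form an array $\Omega'$ of views using only these defectives. At tests shared by two nodes of $\mathcal V$, use fresh independent ideal views instead. The entries of $\Omega'$ are then independent.

The true array $\Omega$ can differ from $\Omega'$ only at shared tests, through external defectives with $m(x)\ge2$, or through the at most $C$ non-external defectives. A defective never affects the views of a node that contains it. Lemma 1(a) thus bounds the number of differing entries by $R+O(D)$.

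**Comparing probabilities.** Fix an array $\omega$ whose views use only present types, and let $\pi(\omega)$ be its ideal probability. Each possible view has ideal probability bounded below by a constant, so $\pi(\omega)\ge n^{-O(1)}$. For fixed small $\zeta>0$ and large $n$,
$$
\mathbb P[\Omega=\omega]\le\mathbb P[R>\zeta h]+\mathbb P[\Omega'\text{ differs from }\omega\text{ in at most }2\zeta h\text{ entries}].
$$
The first term is at most $\pi(\omega)$. The second involves $e^{O(\zeta\log(1/\zeta))h}$ arrays, each of probability at most $e^{O(\zeta)h+o(h)}\pi(\omega)$. Since $\zeta$ is arbitrary and $h=\Theta(\log n)$, we conclude that $\mathbb P[\Omega=\omega]\le n^{o(1)}\pi(\omega)$, uniformly. Summing over the arrays in the event completes the proof. ∎
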